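# A sharp threshold for predicting from MEG/EEG without source modeling under Gaussian anatomical variability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabbagh et al. (2019) showed that Riemannian regression on M/EEG covariance matrices predicts log source powers perfectly when all subjects share one mixing matrix. However, heads differ, and source modeling serves largely to account for this. In this article, each subject's mixing matrix is a $P\times P$ template $A$ plus independent Gaussian columns of covariance $\Sigma$. We assume that $\Sigma^{-1/2}A$ has bounded condition number and that the target depends on a fixed number of source powers lying in a fixed interval. The background noise may have any power and any rank.

We show that the minimax error has a phase transition in the index $s^2=\mathrm{Tr}(A^{-1}\Sigma A^{-\top})$. For fixed $s<1$, the error has order $s/\sqrt P$. For fixed $s>1$, it has order $1/\sqrt m$ however many sensors are used, where $m$ is the number of components guaranteed to have bounded power. An explicit predictor attains both rates.

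When $\Sigma\propto AA^\top$ and $0<s<1$, we also show that ordinary tangent-space regression can be inconsistent. A corrected matrix logarithm restores the consistency of linear regression, at the optimal rate up to a logarithmic factor.

## 1 Introduction

Magnetoencephalography and electroencephalography (M/EEG) record linear mixtures of neuronal currents. The mixture depends on the head, so comparing brain rhythms across people traditionally calls for an MRI scan and a source model for each of them. Sabbagh et al. [1] proposed to bypass this step. They proved that a target which is linear in the log source powers is also linear in the Riemannian tangent vector of the sensor covariance.

That proof needs one mixing matrix for the whole population. Individual mixing matrices were examined by simulation in [1] and [2]. Later work corrects for changes of mixing by aligning datasets [3], with guarantees in generative models [4, 5]. Alignment, however, uses many covariances that share a mixing matrix. In prediction across persons each head supplies one covariance per frequency band, and recentering it returns the identity. The question raised in [1] therefore remains: when heads differ, how much is lost by not modeling them?

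Array processing offers related tools. Capon's power estimator [6] is commonly protected against pattern errors by diagonal loading [7]. Random matrix theory gives consistent estimates of powers of large multiplicity under centered i.i.d. mixing [8], and eigenvalue corrections under multiplicative noise [9]. The closest results to our analysis are the deterministic equivalents for non-centered random matrices [10, 11], which suggest the form of our predictor. They assume bounded powers, whereas the transition found here is produced by strong background activity. To our knowledge, the minimax error with individual mixing matrices was not known.

In this work, we determine this error for Gaussian variability around a template that is well conditioned relative to that variability. Below a threshold, individual anatomy costs nothing as the number of sensors grows, even though each pattern may differ from the template by a fixed angle. Above it, no predictor is uniformly consistent unless the number of components of bounded power grows. We then return to the linear pipeline of [1]. For isotropic variability below the threshold, we show that it can fail and how to repair it.

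**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. The symbols $\preceq$ and $\oplus$ denote the positive semidefinite order and the block diagonal sum. We fix $L>1$, $\kappa\ge1$, $\eta\in(0,1/2)$ and a $C^1$ function $f$ with $f'>0$ on $[1/L,L]$. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these four objects.

**Background and M/EEG generative model** As in [1], there are $P\ge2$ sensors, $Q$ uncorrelated sources, and $P-Q$ noise components uncorrelated with the sources. Subject $i$ has covariance and target
$$
C_i=A_iE_iA_i^\top,\qquad E_i=\mathrm{diag}(p_{i,1},\dots,p_{i,Q})\oplus\Gamma_i,\qquad y_i=\sum_{j=1}^Q\alpha_jf(p_{i,j}).
$$
The powers $p_{i,j}$ lie in $[1/L,L]$. The noise covariance $\Gamma_i\succeq0$ is unknown and arbitrary. The mixing matrix is
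$$
A_i=A+\Sigma^{1/2}Z_i, \tag{1}
$$
where $A$ is invertible, $\Sigma$ is positive definite, and $Z_i$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $E_i$. Since $\Gamma_i$ may be singular, $C_i$ may be rank deficient, with an individual null space. We drop the index $i$ when considering one subject.

## 2 Theoretical background to model individual anatomy

### 2.1 Invariance and the variability index

A linear change of sensors replaces $(A,\Sigma)$ by $(TA,T\Sigma T^\top)$. It preserves the condition number of $\Sigma^{-1/2}A$ and the *variability index* $s>0$ defined by
$$
s^2=\mathrm{Tr}(A^{-1}\Sigma A^{-\top}).
$$
Thus $s^2$ is the mean squared deviation of an individual pattern from the template, measured in the basis of template patterns.

Put $\sigma=s/\sqrt P$ and take $T=\sigma\Sigma^{-1/2}$. Keeping the names $A$ and $C$ for the transformed matrices, we obtain the *normalized coordinates*
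$$
C=MEM^\top,\qquad M=A+\sigma Z,\qquad W=A^{-1},\qquad s=\sigma\|W\|_F .
$$
Here $\|W\|_F^2=P$. Hence $\|A\|,\|W\|\le\kappa$ when the condition number is at most $\kappa$. All predictors and proofs are written in these coordinates.

### 2.2 Diagonal loading and effective loading

For a loading $t>0$, define
$$
R=(C+tI)^{-1},\qquad K=EM^\top R,\qquad H=E-EM^\top RME,
$$
$$
\delta=\sigma^2\,\mathrm{Tr}R,\qquad \gamma=\sigma^2\,\mathrm{Tr}(WRW^\top),\qquad \omega=t+\sigma^2\,\mathrm{Tr}H .
$$
Individual anatomy makes every component leak into every direction, which raises the loading from $t$ to the effective value $\omega$. Unlike $\delta$ and $\gamma$, this value is not observed. We estimate it by the unique positive root $\hat\omega=\hat\omega(t)$ of the increasing function
$$
\Delta(u)=\gamma u+1-s^2-t/u. \tag{2}
$$
The next lemma justifies this choice, with no bound on $E$.

**Lemma 1 (Effective loading).** *Let $M=A+\sigma Z$ be of any size, possibly rectangular, with $\|A\|\le\kappa$. Let $E\succeq0$ be arbitrary and assume $\varepsilon:=\sigma/\sqrt t\le1$.*

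*(a) We have $\displaystyle\ \mathbb E\Big(\frac{\delta\,\sigma^2\|H\|_F}{(1+\delta)(1+\omega)}\Big)^2\lesssim\varepsilon^2$.*

*(b) If $A$ is square, $\|W\|\le\kappa$ and $s=\sigma\|W\|_F$, then $\displaystyle\ \mathbb E\Big(\frac{\Delta(\omega)}{(1+\delta)(1+\omega)}\Big)^2\lesssim\varepsilon^2$.*

The proof is in Appendix 6.1.

## 3 Regression models for M/EEG with individual anatomy

### 3.1 Minimax error without source modeling

An ideal source model knows $A_i$ and recovers $E_i$ exactly. We call a predictor *blind* if it sees only the covariance of the subject. It may depend on the population parameters $(A,\Sigma,\alpha)$.

For $Q\le m\le P$, let $\mathcal E_m$ be the set of matrices $E$ of the generative model that have at least $m$ eigenvalues not exceeding $L$. The class $\mathcal E_Q$ places no restriction on the noise. The cost of omitting source modeling is the minimax mean absolute error over blind predictors,
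$$
\mathcal R_m=\inf_{\hat y}\ \sup_{E\in\mathcal E_m}\mathbb E\,|\hat y(C)-y| .
$$

To define our predictor, let $a_j=Ae_j$ be the $j$-th template pattern and $u_j=W^\top e_j/\|W^\top e_j\|$ its unit spatial filter. Set
$$
q_j(t)=a_j^\top\big(C+tI-\hat\omega(t)\,u_ju_j^\top\big)^{-1}a_j-\delta(t). \tag{3}
$$
This is a loaded Capon estimate of $1/p_j$ with two corrections. The rank-one term removes the effective loading along the filter. The term $\delta$ removes the contribution of the source's own deviation from the template.

If $s<1$, take $\hat t=1$. If $s>1$, let $\hat t$ be the largest $t\in\{1/P,2/P,4/P,\dots\}$ with $\hat\omega(t)\le\omega_0$, where $\omega_0$ is a constant fixed in Appendix 6.3. Let $1/\hat p_j$ be the projection of $q_j(\hat t)$ onto $[1/L,L]$, with $\hat p_j=1$ if anything is undefined. The predictor is
$$
\hat y=\sum_{j=1}^Q\alpha_jf(\hat p_j). \tag{4}
$$

**Theorem 1 (Sharp threshold).** *Assume model (1), with $\Sigma^{-1/2}A$ of condition number at most $\kappa$. Let $1\le Q\le m\le P$, and let $s$ lie in one of the two ranges below:*
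$$
\rho=\begin{cases}s/\sqrt P&\text{if }0<s\le1-\eta,\\[2pt] 1/\sqrt m&\text{if }1+\eta\le s\le1/\eta.\end{cases}
$$
*Then*
$$
\|\alpha\|_\infty\,\rho\ \lesssim\ \mathcal R_m\ \lesssim\ \|\alpha\|_1\,\rho .
$$
*The upper bound is attained by (4), which does not use $m$.*

The proof is in Appendices 6.2–6.4. For fixed $Q$, $\alpha\neq0$ and $s\ne1$, with unrestricted noise, blind prediction therefore becomes perfect as $P\to\infty$ if and only if $s<1$. The lower bound grants the predictor all population parameters, so independent training subjects cannot circumvent it.

The mechanism is as follows. A very strong background leaves visible only the directions orthogonal to its individual patterns. When $s>1$, these directions retain, up to a constant, no more of a template pattern than a random subspace would. The condition $s=1$ is known in random matrix theory, where it describes the edge of the spectrum of a deformed Ginibre matrix [12].

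**Learning the population parameters** Let $f$ be the identity, the square root or the logarithm, and restrict $\alpha$ to a bounded set. For fixed $P$, the losses of the predictors (4), indexed by $(A,\Sigma,\alpha)$, form a bounded family definable in the real exponential field. Such a family is VC-subgraph [13, 14]. Empirical risk minimization on $N$ i.i.d. labeled subjects with $E_i\in\mathcal E_m$ thus attains the upper bound as $N\to\infty$, without any MRI. We make no claim about its computational cost.

### 3.2 Consistency of linear regression in the tangent space

We now take $f=\log$ and *isotropic* variability $\Sigma=\sigma^2AA^\top$. In law, this means $A_i=A(I+\sigma Z_i)$, and any invertible $A$ is allowed. The geometric vectorization of [1] lists the entries of $\log(\overline C^{-1/2}C\,\overline C^{-1/2})$, where $\overline C$ is the geometric mean of the population.

**Proposition 1 (Geometric vectorization).** *Assume isotropic variability with fixed $s\in(0,1)$. Let $E$ be diagonal, with i.i.d. entries having a fixed density on $[1/L,L]$, and let $y=\log p_1-\log p_2$. Then the mean absolute error of the best affine function of the geometric vectorization stays bounded away from $0$ as $P\to\infty$.*

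The proof is in Appendix 6.6. The failure can be repaired by changing the logarithm. In the isotropic case, normalized coordinates amount to whitening by $AA^\top$. The template becomes orthogonal, and $\gamma=\delta$. Put
$$
x(t)=\hat\omega\delta,\qquad \tau(t)=\frac{\hat\omega}{1+x},\qquad \Psi_t=(1+x)\,\hat\omega R-xI,
$$
and define the *corrected logarithm*
$$
\mathrm{Log}_s(C)=\int_\sigma^{1/\sigma}\Big(\frac{\tau}{1+\tau}I-\Psi_t\Big)\frac{\tau'(t)}{\tau(t)}\,dt. \tag{5}
$$
This map keeps the eigenvectors of the whitened covariance and transforms its eigenvalues. Beyond the whitening, it uses only the number $s$. In the population of Proposition 1, $AA^\top$ is a multiple of $\overline C$.

**Theorem 2 (Corrected vectorization).** *Assume isotropic variability, $0<s\le1-\eta$ and $f=\log$. Then for every $E\in\mathcal E_Q$,*
$$
\mathbb E\,\Big|\,y-\Big\langle\sum_{j=1}^Q\alpha_ja_ja_j^\top,\ \mathrm{Log}_s(C)\Big\rangle\Big|\ \lesssim\ \|\alpha\|_1\,\frac{s}{\sqrt P}\,\log\frac{e\sqrt P}{s}.
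$$

The proof is in Appendix 6.5. The target is thus approximately linear in features that use neither the source patterns nor the noise covariance. By Theorem 1, no vectorization can have such a uniform guarantee for fixed $Q$ and $s>1$.

## 4 Examples

**Independent perturbations of the entries** The simulation in [1] adds i.i.d. $\mathcal N(0,\sigma_0^2)$ entries to $A$. This is (1) with $\Sigma=\sigma_0^2I$. For templates of bounded condition number, the threshold is $\sigma_0\|A^{-1}\|_F=1$.

**Isotropic variability** After whitening, the angle between an individual pattern and its template tends to $\arctan s$ as $P\to\infty$. The threshold is therefore an angle of $45^\circ$.

**An ill-conditioned template** Take $\Sigma=I$ and $A=\mathrm{diag}(2,2\sqrt P,\dots,2\sqrt P)$, so that $s^2<1/2$. In normalized coordinates, $\|a_1\|/\sigma=2$. For $m=Q=1$, the argument of Appendix 6.4 gives $\mathcal R_1\gtrsim|\alpha_1|$ for all $P$. The conditioning assumption therefore cannot simply be dropped.

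## 5 Discussion

In a well-conditioned Gaussian model of individual anatomy, one affine-invariant number decides whether source modeling can be omitted. Below the threshold, the error vanishes with the number of sensors, whatever the background. Above it, accuracy is governed by the number of components of bounded power.

These conclusions have limits. The critical value $s=1$ is not covered. The lower bound for $s>1$ is a worst case, obtained with arbitrarily strong noise. As in the theory of [1], covariances are observed exactly. Finally, real anatomical deviations are correlated across sources and need not share one covariance. We report no experiments, and measuring $s$ on individual lead fields would be the natural first test.

## 6 Appendix

### 6.1 Proof of Lemma 1

**Identities** With $G=E^{1/2}M^\top ME^{1/2}$, we have $H=tE^{1/2}(G+tI)^{-1}E^{1/2}$ and $KK^\top=E^{1/2}G(G+tI)^{-2}E^{1/2}$. Together with the definitions, this gives
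$$
MK=I-tR,\qquad MH=tK^\top,\qquad 0\preceq tKK^\top\preceq H. \tag{6}
$$
Write $r=\sigma^2\|R\|_F$, $k=\sigma^2\|K\|_F$ and $h=\sigma^2\|H\|_F$. Then
$$
r^2\le\varepsilon^2\delta,\qquad \sigma^2+k^2\le\varepsilon^2\omega,\qquad h\le\omega. \tag{7}
$$
The derivatives with respect to $M$ in a direction $D$ are
$$
dR=-RDK-K^\top D^\top R,\quad dK=HD^\top R-KDK,\quad dH=-KDH-HD^\top K^\top .
$$
In particular, $\nabla\mathrm{Tr}R=-2RK^\top$ and $\nabla\mathrm{Tr}H=-2K^\top H$. Any product $\chi$ of fixed powers of $\delta$, $1+\delta$, $\omega$ and $1+\omega$ therefore satisfies $\|\nabla\chi\|_F\lesssim\chi\|K\|_F$.

To compute divergences, note that the maps $D\mapsto XDY$ and $D\mapsto XD^\top Y$ have traces $\mathrm{Tr}X\,\mathrm{Tr}Y$ and $\langle X,Y\rangle$ respectively. Both have Hilbert–Schmidt norm $\|X\|_F\|Y\|_F$.

**Integration by parts** For a smooth bounded field $U(Z)$ with bounded derivative, $\langle Z,U\rangle-\mathrm{div}\,U$ has mean zero and second moment at most $\mathbb E\|U\|_F^2+\mathbb E\|dU\|_{HS}^2$ [15]. This applies to all fields below, since $R$, $K$ and $H$ are bounded for fixed $(E,t)$.

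For a field $V(M)$, set $\mathcal DV=\sigma^2\langle M-A,V\rangle-\sigma^4\,\mathrm{div}V$. Take $U=\sigma^3\chi V$ and use $\chi\mathcal DV=\mathcal D(\chi V)+\sigma^4\langle\nabla\chi,V\rangle$. We obtain
$$
|\mathbb E\,\chi\mathcal DV|\lesssim\mathbb E\big[\chi k\,\sigma^2\|V\|_F\big], \tag{8}
$$
$$
\|\chi\mathcal DV\|_{L^2}\lesssim\big\|\chi\big[(\sigma+k)\,\sigma^2\|V\|_F+\sigma^4\|dV\|_{HS}\big]\big\|_{L^2}. \tag{9}
$$

**Part (a)** Take $V=K^\top H$. Then $\langle M,V\rangle=t\|K\|_F^2$ and
$$
\mathrm{div}V=\mathrm{Tr}R\,\|H\|_F^2-\|K\|_F^2\,\mathrm{Tr}H-2\,\mathrm{Tr}(K^\top HK).
$$
Hence $\sigma^2\mathcal DV\le3\omega k^2+\kappa kh-\delta h^2$. Put
$$
\chi=\frac{\delta}{(1+\delta)(1+\omega)^2},\qquad Y=\frac{\delta h}{(1+\delta)(1+\omega)}.
$$
We have $\chi\delta h^2\ge Y^2$. By (7), $\chi kh\le\varepsilon Y$ and $\chi\omega k^2\le\varepsilon^2$. By (8), $\sigma^2|\mathbb E\chi\mathcal DV|\lesssim\mathbb E\chi k^2h\le\varepsilon^2$. Thus $\mathbb EY^2\lesssim\varepsilon^2+\varepsilon\,\mathbb EY$, which gives $\mathbb EY^2\lesssim\varepsilon^2$.

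**Part (b)** Take $V_1=W^\top WK^\top$ and $V_2=W^\top H$. Their divergences are
$$
\mathrm{div}V_1=\mathrm{Tr}(WRW^\top)\,\mathrm{Tr}H-\|WK^\top\|_F^2,\qquad \mathrm{div}V_2=-\mathrm{Tr}(KW^\top)\,\mathrm{Tr}H-\langle W^\top H,K^\top\rangle.
$$
Let $\vartheta=\sigma^2\mathrm{Tr}(KW^\top)$. By (6),
$$
\sigma^2\langle M-A,V_1\rangle=s^2-t\gamma-\vartheta,\qquad \sigma^2\langle M-A,V_2\rangle=t\vartheta-(\omega-t).
$$
It follows that
$$
\mathcal DV_1=s^2-\gamma\omega-\vartheta+O(k^2),\qquad \mathcal DV_2=\omega\vartheta-\omega+t+O(kh).
$$
Eliminating $\vartheta$ gives
$$
\Delta(\omega)=-\mathcal DV_1-\mathcal DV_2/\omega+O(k+k^2).
$$
By (7), the bracket in (9) is $O(\varepsilon^2\omega+\varepsilon\omega\sqrt\delta)$ for $V_1$ and $O(\varepsilon\omega^{3/2})$ for $V_2$. Apply (9) with the weight $\chi=(1+\delta)^{-1}(1+\omega)^{-1}$ to $V_1$, and with $\chi/\omega$ to $V_2$. Both bounds are $O(\varepsilon)$, as is $\chi(k+k^2)$. ∎

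### 6.2 Estimates at a fixed loading

Since $t\gamma\le s^2$, we have $\Delta(t)\le0$. Together with (2), this yields
$$
\hat\omega\ge t,\qquad s^2-1\le\gamma\hat\omega\le s^2,\qquad t\ge(1-s^2)\hat\omega. \tag{10}
$$
Also, $\gamma\asymp\delta$. As $t\gamma$ increases with $t$, the ratio $\hat\omega/t$ decreases, so $\hat\omega(2t)\le2\hat\omega(t)$.

Fix a deterministic $t$ and a constant $b\ge1$, on which constants in this subsection may depend. Let
$$
\varepsilon=\sigma/\sqrt t,\qquad \mathcal G=\{1/b\le\hat\omega\le b\}.
$$
We write $X\prec\varepsilon$ if $\mathbb E[\mathbf 1_{\mathcal G}\min(|X|,1)]\lesssim\varepsilon$. A statement holds *typically* if it holds on $\mathcal G$ outside an event of probability $O(\varepsilon)$. If $X\prec\varepsilon$, then $|X|$ is typically below any given positive constant.

All such claims are trivial unless $\varepsilon$ is small and $t\le b$, so we assume both. Then $\sigma\lesssim\varepsilon$, and (10) gives $\delta\lesssim1$ on $\mathcal G$.

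**Lemma 2.** *Let $M=A+\sigma Z$ be $n\times n$, with $\|A\|,\|W\|\le\kappa$. Assume that $s=\sigma\|W\|_F$ satisfies $s\le1/\eta$ and $|s-1|\ge\eta/2$. For any $E\succeq0$ and any fixed unit vector $v$,*
$$
\omega-\hat\omega\prec\varepsilon,\qquad \sigma^2\|H\|_F\prec\varepsilon,\qquad \sigma^2\|Kv\|^2\prec\varepsilon,
$$
*and typically $v^\top Rv\lesssim1$.*

*Proof.* We use the factorization
$$
\Delta(\omega)=(\omega-\hat\omega)\Big(\gamma+\frac{t}{\omega\hat\omega}\Big). \tag{11}
$$

**Case $s<1$.** We first bound $\|M^{-1}\|$. Let $g,g'$ be independent standard Gaussian vectors. Gordon's min-max inequality, in the form of [16], gives for every $c$
$$
\mathbb P\Big(\min_{\|u\|=1}\|Mu\|<c\Big)\le2\,\mathbb P\Big(\min_{\|u\|=1}\big\{\|Au+\sigma g\|+\sigma g'^\top u\big\}\le c\Big).
$$
Put $s'=(1+s)/2$ and $c=(1-s')^2/(3\kappa)$. By Chebyshev's inequality, outside an event of probability $O(\sigma^2)$,
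$$
\sigma\|Wg\|\le s',\qquad \sigma\|W^\top g'\|\le s',\qquad \sigma^2|g'^\top Wg|\le c.
$$
For a unit vector $u$, let $z=Au+\sigma g$, so that $u=Wz-\sigma Wg$. Then $\|z\|\ge(1-s')/\kappa$ and
$$
\|z\|+\sigma g'^\top u\ge(1-s')\|z\|-c\ge2c.
$$
So typically $\|M^{-1}\|\lesssim1$.

On $\mathcal G$, (10) gives $t\asymp1$. By (6), $\|R\|$, $\|K\|$ and $\|H\|$ are then typically $O(1)$. Since $n\sigma^2\le\kappa^2s^2$, we typically have $\omega\asymp1$ and $\sigma^2\|H\|_F\lesssim\sigma$. Lemma 1(b) and (11) give $\omega-\hat\omega\prec\varepsilon$.

**Case $s>1$.** On $\mathcal G$, (10) gives $\gamma\asymp\delta\asymp1$. By Lemma 1(b) and (11), $(\omega-\hat\omega)/(1+\omega)\prec\varepsilon$. Hence typically $\omega\le2b+1$, and $\omega-\hat\omega\prec\varepsilon$.

Rotate the rows so that $v=e_1$. Write the first row of $M$ as $\mu^\top$, where $\mu=\bar\mu+\sigma g$. Primes denote quantities computed after deleting this row, which are independent of $g$. With $d=t+\mu^\top H'\mu$, block inversion gives
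$$
v^\top Rv=1/d,\qquad H=H'-H'\mu\mu^\top H'/d,\qquad Kv=H'\mu/d.
$$
The matrix $R-(0\oplus R')$ has rank one and norm at most $1/t$, so $|\delta-\delta'|\le\varepsilon^2$. With $h'=\sigma^2\|H'\|_F$, we also have $0\le\omega'-\omega\le h'$. Lemma 1(a), applied to the reduced matrix, gives $h'/(1+\omega+h')\prec\varepsilon$. Therefore $\sigma^2\|H\|_F\le h'\prec\varepsilon$.

It remains to bound $d$ from below. Let $H''=H'-H'\bar\mu\bar\mu^\top H'/(\bar\mu^\top H'\bar\mu)$, or $H''=H'$ if the denominator vanishes. Then $0\preceq H''\preceq H'$, $H''\bar\mu=0$ and $\mathrm{Tr}H''\ge\mathrm{Tr}H'-\|H'\|$. Thus
$$
d\ge t+\sigma^2g^\top H''g\ge\omega'-h'+X,\qquad X=\sigma^2(g^\top H''g-\mathrm{Tr}H'').
$$
Given the reduced matrix, $X$ has second moment at most $2h'^2$. By Lemma 1(a), $\delta'X/((1+\delta')(1+\omega'))$ has $L^2$ norm $O(\varepsilon)$, so $X\prec\varepsilon$. Hence typically $d\gtrsim1$. This bounds $v^\top Rv$, and gives $\sigma^2\|Kv\|^2\le h'/d\prec\varepsilon$. ∎

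**Lemma 3.** *Under the assumptions of Theorem 1, $q_j(t)$ is typically defined, and $q_j(t)-1/p_j\prec\varepsilon$.*

*Proof.* Take $j=1$ and write $p=p_1$. Rotate the sensors so that $u_1=e_1$. The first row of $A$ becomes $(\lambda,0)$ with $\lambda\in[1/\kappa,\kappa]$, and
$$
a_1=\begin{pmatrix}\lambda\\ \bar a\end{pmatrix},\qquad M=\begin{pmatrix}\lambda+\sigma\xi&\sigma g^\top\\ \bar a+\sigma z&B\end{pmatrix},\qquad E=p\oplus E_B .
$$
Here $\xi,g,z$ are standard Gaussian, independent of each other and of $B$. The subscript $B$ denotes quantities built from $(B,E_B,t)$. The inverse of $\mathbb EB$ is the lower right block of $W$, so $\mathbb EB$ and its inverse have norm at most $\kappa$.

**Comparison with $B$.** The matrix $R-(0\oplus R_B)$ has rank at most two and norm at most $1/t$. As $W$ is block lower triangular,
$$
|\delta-\delta_B|+|\gamma-\gamma_B|+|s^2-s_B^2|\lesssim\varepsilon^2.
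$$
By (2), $\gamma\hat\omega+t/\hat\omega\ge|1-s^2|$. On $\mathcal G$, the derivative of $\Delta$ is therefore bounded below on $[\hat\omega/2,2\hat\omega]$, and so $|\hat\omega-\hat\omega_B|\lesssim\varepsilon^2$. Thus $\mathcal G$ is contained in $\{1/(2b)\le\hat\omega_B\le2b\}$. This event depends only on $B$, and Lemma 2 applies to $B$ on it.

**Concentration.** Define
$$
\omega_g=t+\sigma^2g^\top H_Bg,\qquad \delta_z=\sigma^2z^\top R_Bz,\qquad \nu=\sigma g^\top K_B\bar a,\qquad \beta=\sigma\xi-\sigma^2g^\top K_Bz .
$$
Given $B$, their means are $\omega_B$, $\delta_B$, $0$ and $0$. By (7), their variances are at most
$$
2\sigma^4\|H_B\|_F^2,\qquad 2\varepsilon^2\delta_B,\qquad \sigma^2\|K_B\bar a\|^2,\qquad \varepsilon^2\omega_B.
$$
Lemma 2 and the conditional Jensen inequality give
$$
\omega_g-\hat\omega\prec\varepsilon,\qquad \delta_z-\delta\prec\varepsilon,\qquad \nu^2\prec\varepsilon,\qquad \beta\prec\varepsilon. \tag{12}
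$$
Typically, then, $\ell:=\lambda-\nu+\beta\ge\lambda/2$ and $\delta_z+\bar a^\top R_B\bar a\lesssim1$. No bound on $p$ has been used so far.

**An exact factorization.** Let $X=C+tI-\omega_ge_1e_1^\top$, and put
$$
T=\begin{pmatrix}1&-\sigma g^\top K_B\\0&I\end{pmatrix},\qquad S=\begin{pmatrix}\ell&0\\ \bar a+\sigma z&I\end{pmatrix}.
$$
Direct multiplication gives $TXT^\top=S\,(p\oplus R_B^{-1})\,S^\top$. So $X$ is positive definite when $\ell\ne0$. We have $Te_1=e_1$ and $Ta_1=(\lambda-\nu,\bar a)$. With $\theta=1-\beta/\ell$, it follows that
$$
a_1^\top X^{-1}a_1=\frac{\theta^2}{p}+\big\|R_B^{1/2}\big((1-\theta)\bar a-\theta\sigma z\big)\big\|^2,
$$
$$
e_1^\top X^{-1}e_1=\frac1{\ell^2}\Big(\frac1p+\big\|R_B^{1/2}(\bar a+\sigma z)\big\|^2\Big). \tag{13}
$$
Since $p\ge1/L$, typically $a_1^\top X^{-1}a_1=1/p+\delta_z+O(|\beta|)$ and $e_1^\top X^{-1}e_1\le c$ for a constant $c$. The second bound means $e_1e_1^\top\preceq cX$.

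The matrix inverted in (3) is $X+(\omega_g-\hat\omega)e_1e_1^\top$. It therefore lies between $(1-c|\omega_g-\hat\omega|)X$ and $(1+c|\omega_g-\hat\omega|)X$. Typically it is positive definite, and
$$
|q_1(t)-1/p|\lesssim|\beta|+|\delta_z-\delta|+|\omega_g-\hat\omega|.
$$
We conclude by (12). ∎

**Lemma 4.** *Under the assumptions of Theorem 1 with $s>1$, let $\Pi$ project onto the orthogonal complement of $P-m$ given columns of $M$. There is a constant $c_1$ such that, for each fixed unit vector $v$,*
$$
\mathbb P\big(\|\Pi v\|^2>c_1m/P\big)\le c_1/\sqrt m.
$$

*Proof.* Apply Lemma 2 with $E$ diagonal, equal to $\Lambda$ on these columns and to $0$ on the others. Take $t=m\sigma^2$, so that $\varepsilon=m^{-1/2}$. Then $\Pi\preceq tR$, and $\delta$ decreases to $1$ almost surely as $\Lambda\to\infty$. By (10), $\{\delta\le2\}\subset\mathcal G$ for a suitable constant $b$. Typically $\|\Pi v\|^2\le t\,v^\top Rv\lesssim m/P$. Let $\Lambda\to\infty$. ∎

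### 6.3 Proof of Theorem 1: upper bound

Because of the projection onto $[1/L,L]$,
$$
|f(\hat p_j)-f(p_j)|\lesssim\min\big(1,|q_j(\hat t)-1/p_j|\big).
$$
If $s<1$, then $1\le\hat\omega(1)\le1/(1-s^2)$ by (10). The event $\mathcal G$ is certain for $b=1/\eta$, and Lemma 3 with $\varepsilon=\sigma$ gives the result.

Now let $s>1$. We first show that $\hat t\ge m/P$ with high probability. Rotating the noise columns does not affect the predictor or the assumptions, so we may take $E$ diagonal. Choose $m$ columns of power at most $L$ and call them quiet. Let $\Pi$ project onto the orthogonal complement of the other columns of $M$.

A quiet column is $M_l=a_l+\sigma z_l$, where $\|\Pi z_l\|^2$ has the law $\chi_m^2$. By Lemma 4, $\|\Pi M_l\|^2\le c_2m/P$ outside an event of probability $O(m^{-1/2})$, for a constant $c_2$. By Markov's inequality, with probability $1-O(m^{-1/2})$ at most $m/2$ quiet columns violate this bound.

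On that event, let $\mathcal V$ be the subspace of the range of $\Pi$ orthogonal to the violating columns. It has dimension at least $m/2$, and the trace of $C$ on $\mathcal V$ is at most $Lc_2m^2/P$. Let $t_0$ be the grid point in $[m/P,2m/P)$. For unit vectors $v$ we have $v^\top Rv\ge1/(v^\top Cv+t)$. Summing over an orthonormal basis of $\mathcal V$ and using convexity,
$$
\delta(t_0)\ge\frac{\sigma^2m/2}{t_0+2Lc_2m/P}\gtrsim1 .
$$
By (10), $\hat\omega(t_0)\le\omega_0$ for a constant $\omega_0\ge2$. This defines $\omega_0$, and shows that $\hat t\ge t_0$ on the event considered.

Since $\hat\omega(t)\ge t$, we have $\hat t\le\omega_0$. Maximality and $\hat\omega(2t)\le2\hat\omega(t)$ give $\omega_0/2\le\hat\omega(\hat t)\le\omega_0$. So $\{\hat t=t\}$ is contained in the event $\mathcal G$ at loading $t$, with $b=\omega_0$. Summing Lemma 3 over the grid,
$$
\mathbb E|f(\hat p_j)-f(p_j)|\lesssim\frac1{\sqrt m}+\sum_{l\ge0}\frac{\sigma}{\sqrt{2^lt_0}}\lesssim\frac1{\sqrt m}.
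$$
Multiplying by $|\alpha_j|$ and summing over $j$ completes the proof. ∎

### 6.4 Proof of Theorem 1: lower bound

Assume $|\alpha_1|=\|\alpha\|_\infty$. We compare $p_1=1$ with $p_1=e^\theta$, where $0<\theta\le\min(1,\log L)$. The other source powers equal $1$. If the two laws of $C$ are within total variation distance $3/4$, Le Cam's two-point bound gives $\mathcal R_m\gtrsim|\alpha_1|\theta$. We use Pinsker's inequality together with
$$
\mathrm{KL}\big(\mathcal N(e^{\theta/2}\mu,e^\theta\sigma^2I_d)\,\big\|\,\mathcal N(\mu,\sigma^2I_d)\big)\le\theta^2\big(d+\|\mu\|^2/\sigma^2\big). \tag{14}
$$

**Case $s<1$ or $m=P$.** Take $\Gamma=0$. Then $C$ is a function of $\sqrt{p_1}M_1$ and of the other columns, which are independent of it and do not depend on $p_1$. By (14) with $d=P$, we may take $\theta\asymp\sigma\asymp\rho$.

**Case $s>1$ and $m<P$.** Take $\Gamma=0_{m-Q}\oplus\Lambda I_{P-m}$, and let $M_*$ consist of the last $P-m$ columns of $M$. The sources $2,\dots,Q$ add an independent matrix with the same law under both hypotheses. It suffices to consider
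$$
C^0=p_1M_1M_1^\top+\Lambda M_*M_*^\top .
$$
We claim that, as $\Lambda\to\infty$, $C^0$ carries no more information than $(M_*,\sqrt{p_1}\,\Pi M_1)$, where $\Pi$ projects onto $\ker M_*^\top$.

Split the rows after the first $P-m$, writing $M_*=\binom UV$ and $\sqrt{p_1}M_1=\binom v{v'}$. Put
$$
G=UU^\top,\qquad J=VU^{-1},\qquad \psi=v'-Jv,
$$
$$
G_\Lambda=G+\frac{vv^\top}\Lambda,\qquad J_\Lambda=J+\frac{\psi v^\top G_\Lambda^{-1}}\Lambda,\qquad \psi_\Lambda=\psi\Big(1-\frac{v^\top G_\Lambda^{-1}v}\Lambda\Big)^{1/2}.
$$
The upper left block of $C^0$ is $\Lambda G_\Lambda$, its lower left block is $\Lambda J_\Lambda G_\Lambda$, and the Schur complement is $\psi_\Lambda\psi_\Lambda^\top$. So $C^0$ is a function of $(G_\Lambda,J_\Lambda,\psi_\Lambda)$.

Under each hypothesis, $(G,J,\psi,v)$ has a Lebesgue density. The maps $(G,J,\psi,v)\mapsto(G_\Lambda,J_\Lambda,\psi_\Lambda,v)$ are injective, and tend to the identity in $C^1$ on compact sets. The image laws therefore converge in total variation. For continuous densities this follows by change of variables and dominated convergence, and in general by approximation in $L^1$.

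Finally, $\psi=(-J,\ I)\sqrt{p_1}M_1$ and $(-J,\ I)M_*=0$. So $(G,J,\psi)$ is a function of $(M_*,\sqrt{p_1}\,\Pi M_1)$, which proves the claim. Conditioning on $M_*$ and applying (14) with $d=m$, the total variation distance between the two laws of $C$ satisfies
$$
\limsup_{\Lambda\to\infty}\mathrm{TV}\le\mathbb E\min\Big(1,\ \theta\sqrt{m+\|\Pi a_1\|^2/\sigma^2}\Big).
$$

With probability at least $3/4$, we have $\|\Pi a_1\|^2\lesssim m/P$. For $m\ge m_0:=\lceil16c_1^2\rceil$, this is Lemma 4. For $m<m_0\le P$, apply that lemma with $m_0$, since removing columns from $M_*$ enlarges $\Pi$. For $P<m_0$ the bound is trivial.

Taking $\theta=c/\sqrt m$ with a small constant $c$ makes the limit superior at most $1/2$. A sufficiently large finite $\Lambda$ completes the proof. ∎

### 6.5 Proof of Theorem 2

The template is orthogonal, so $\lambda=1$ and $\bar a=0$ in the proof of Lemma 3. By (13) and the Sherman–Morrison formula,
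$$
a_1^\top Ra_1=\frac{d}{\omega_gd+\ell^2},\qquad d=\frac1p+\delta_z,\qquad \ell=1+\beta.
$$
At $t=1$, this expression lies in $[0,1]$. It is Lipschitz in $(d,\omega_g,\ell)$ on the region $d\ge0$, $\omega_g\ge1$, $\ell\ge1/2$. The estimates (12) hold uniformly in $p>0$, and $\mathcal G$ is certain. Rescaling $(E,t)$ to $(E/t,1)$, we obtain for every $t>0$ and $j\le Q$
$$
\mathbb E\,t\,\big|a_j^\top Ra_j-\phi_t(p_j)\big|\lesssim\sigma,\qquad \phi_t(p)=\frac{1+\delta p}{\hat\omega+(1+x)p}. \tag{15}
$$
One checks that $(1+x)\hat\omega\,\phi_t(p)-x=\tau/(\tau+p)$. By (10), $x\le s^2$ and $\hat\omega\asymp t$. Therefore
$$
\mathbb E\Big|a_j^\top\Psi_ta_j-\frac\tau{\tau+p_j}\Big|\lesssim\sigma .
$$
Equation (2) can be rewritten as
$$
x(x+1-s^2)=t\delta,\qquad \hat\omega=\frac t{x+1-s^2}. \tag{16}
$$
The derivative of $\log(t\delta)$ with respect to $\log t$ lies in $[0,1]$, and hence so does that of $\log x$. It follows that $|\tau'/\tau|\le1/t$. Replacing $a_j^\top\Psi_ta_j$ by $\tau/(\tau+p_j)$ in (5) thus costs $O(\sigma\log(1/\sigma))$ in expectation. Since $\tau\asymp t$, the resulting integral is
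$$
\Big[\log\frac{1+\tau}{p_j+\tau}\Big]_{t=\sigma}^{t=1/\sigma}=\log p_j+O(\sigma).
$$
Multiply by $\alpha_j$ and sum over $j$. ∎

### 6.6 Proof of Proposition 1

**Reduction by symmetry.** A change of sensors transforms the geometric vectorization by a fixed orthogonal map, so we may take $A=I$. As $\mathbb E\|\log C\|_F^2<\infty$, the geometric mean exists and is unique. The law of $(C,E)$ is invariant under conjugation by signed permutations, so $\overline C$ is a multiple of $I$.

Average an affine predictor over sign changes, then antisymmetrize it under the exchange of coordinates $1$ and $2$. By convexity, its error does not increase. It therefore suffices to consider the predictors $b_PD_P$, where $b_P\in\mathbb R$ and
$$
D_P=(\log C)_{11}-(\log C)_{22}=\int_0^\infty(R_{22}-R_{11})\,dt .
$$

**The limiting feature.** Replacing one column of $ME^{1/2}$ changes $t\delta$ by at most $2\sigma^2$. The Efron–Stein inequality gives $\mathrm{Var}(t\delta)=O(1/P)$. Moreover, $t\delta$ is bounded and Lipschitz in $\log t$, uniformly in $P$. By (16), every sequence of dimensions has a subsequence along which $x(t)$ and $\hat\omega(t)$ converge in probability, for each $t$, to deterministic limits $x_\infty(t)$ and $\omega_\infty(t)$.

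With probability tending to one, the spectrum of $C$ lies in a fixed compact subset of $(0,\infty)$. This follows from the bound on $\|M^{-1}\|$ in Lemma 2 and from $\mathbb P(\|Z\|\le3\sqrt P)\to1$. Hence $x_\infty(0+)=0$ and $x_\infty(\infty)=s^2$. On the same event, $|R_{22}-R_{11}|$ is bounded by a constant times $(1+t)^{-2}$.

We have $\partial_p\phi_t(p)=-(\hat\omega+(1+x)p)^{-2}$. By (15) and dominated convergence, $D_P-(F(p_1)-F(p_2))\to0$ in probability, where
$$
F'(p)=\int_0^\infty\frac{dt}{\big(\omega_\infty(t)+(1+x_\infty(t))\,p\big)^2}.
$$
The function $F$ is strictly increasing and real analytic on $(0,\infty)$. Substituting $t=pu$, and using (16) and dominated convergence, gives
$$
\lim_{p\to0}pF'(p)=1-s^2,\qquad \lim_{p\to\infty}pF'(p)=\frac1{1+s^2}. \tag{17}
$$

**Conclusion.** Suppose that the error tends to $0$ along some sequence of dimensions, and extract a subsequence as above. Since $F(p_1)\ne F(p_2)$ almost surely, $b_P$ is bounded, and we may assume $b_P\to b$. Then
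$$
b\,\big(F(p_1)-F(p_2)\big)=\log p_1-\log p_2\quad\text{almost surely.}
$$
So $bF-\log$ is constant on a set of positive measure, and hence on $(0,\infty)$ by analyticity. This makes $pF'(p)$ constant. It contradicts (17), because $1-s^2\ne1/(1+s^2)$ for $s>0$. ∎
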